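# The Best Switching Between Linear Consensus Protocols: An Exact Certificate, but No Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents that switch in continuous time between $r$ linear consensus protocols, and study the best exponential convergence rate $R^*$ that an open-loop switching law can guarantee. We first show that $R^*$ always has an exact certificate. In a suitable basis, a product of powers of fixed principal minors of the reduced transition matrix is a lower bound for its norm, up to a constant, and never decays faster than $\exp(-R^*t)$. This yields a converse Lyapunov theorem for the best switching, with no positivity, irreducibility or Lie-rank assumption. We then show that no algorithm approximates $R^*$ within any constant factor, even for two undirected protocols with rational weights and a fixed (very large) number of agents. For two connected unweighted graphs on $n$ vertices, no algorithm approximates $R^*$ within a factor $n^{1-\delta}$, for any fixed $\delta\in(0,1)$.

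## I. Introduction

When a network of agents can use several communication patterns, the order in which it uses them affects how fast the agents agree. A standard model is the switched system
$$
\dot x(t)=A_{\sigma(t)}x(t),\qquad x(0)=x_0, \tag{1}
$$
where $x(t)\in\mathbb R^n$, $n\ge2$, and the switching law $\sigma$ is piecewise constant with values in $\{1,\dots,r\}$. Each $A_i$ is a *consensus matrix*: its off-diagonal entries are nonnegative and its rows sum to zero. A protocol is *undirected* if its matrix is symmetric.

Ron, Margaliot and Branicky [1] asked which switching law gives the fastest convergence in (1). They derived a maximum principle and solved the case $n=2$, where the protocol with the most negative trace is best. They also proposed computing the optimal performance numerically and using it as a benchmark for practical protocols.

Any periodic law gives a lower bound on the best rate. A benchmark requires an upper bound, that is, a proof that no law does better. This leads to two questions.

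**Question 1.** What limits the best rate of convergence for arbitrary protocols?

**Question 2.** Can the best rate be computed, at least approximately?

Two kinds of upper bound are well known. One comes from the determinant of the transition matrix, which depends only on the traces of the $A_i$ [2]. The other applies when the dynamics preserve a proper convex cone. In that case concave Lyapunov functions, called antinorms, characterize the best rate [3], [4]; see [5] for recent work. Although (1) is a positive system, the dynamics of the disagreement need not preserve any proper cone, so that theory does not cover consensus.

In discrete time, Bochi and Morris [6] expressed the lower limit of the lower spectral radius under perturbations in terms of an exterior power. Their formula can fail for the unperturbed family. Semigroups with interior points in semisimple Lie groups were analyzed by San Martin and Tonelli [7], and Castelani et al. [8] related controllability on $SL(d,\mathbb R)$ to invariant cones in exterior powers.

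As for Question 2, Tsitsiklis and Blondel [9] proved that the discrete-time lower spectral radius cannot be approximated by an algorithm (see also [10]). Their proof rests on products of singular matrices that vanish, which cannot occur in (1). Some exact equations involving matrix exponentials are undecidable [11], but this does not rule out approximating a rate. For undirected protocols, the neighboring problems are easy. The worst rate is the smallest of the $r$ algebraic connectivities, and the best constant mixture of the protocols solves a semidefinite program [12].

The contributions of this paper are as follows.

- Thm. 1 answers Question 1 for every finite family of protocols. The best rate is always accounted for by principal minors that remain positive under all switching laws. The determinant bound and the cone bound correspond to the largest and the smallest order of minor. Corollary 1 turns this into a converse Lyapunov theorem.
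- Thms. 2 and 3 answer Question 2 in the negative, already for two undirected protocols. It is undecidable whether switching is useless or speeds up convergence by an arbitrarily large prescribed factor.

To our knowledge, both results are new.

We write $M'$ for the transpose, $\rho(M)$ for the spectral radius, $\|M\|$ for the Euclidean operator norm, and $M>0$ if $M$ is symmetric and positive-definite. The principal submatrix with index set $I$ is $M[I]$. The $k$th exterior power (compound) of $M$ is $M^{(k)}$, and $1_n$ is the vector of ones.

## II. Optimal control formulation

Let $P:=I-\frac1n1_n1_n'$. As in [1], the distance to consensus is measured by $V(x):=x'Px$. The disagreement vector $z:=Px$ lies in $\mathcal X:=1_n^\perp$, which has dimension $d:=n-1$. It satisfies
$$
\dot z=\bar A_{\sigma(t)}z,\qquad \bar A_i:=PA_i|_{\mathcal X},
$$
and $\operatorname{tr}\bar A_i=\operatorname{tr}A_i$.

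For a switching law $\sigma$ on $[0,T]$, let $|\sigma|:=T$, and let $\Phi_\sigma$ be the transition matrix of this reduced system. Then $\|\Phi_\sigma\|^2$ is the largest possible value of $V(x(T))/V(x_0)$.

**Problem 1.** Given $T$, find $\gamma(T):=\inf_{|\sigma|=T}\|\Phi_\sigma\|$.

The infimum is unchanged if (1) is relaxed to a bilinear control system [1, Remark 1]. Since $\gamma$ is submultiplicative, the *best rate*
$$
R^*:=\lim_{T\to\infty}\frac{-\log\gamma(T)}{T}=\sup_{T>0}\frac{-\log\gamma(T)}{T}
$$
exists. It is the supremum of the rates of periodic laws. Applying the definition to repetitions of $\sigma$ gives
$$
\rho(\Phi_\sigma)\ge e^{-R^*|\sigma|}. \tag{2}
$$

**Example 1.** Since $\|\Phi_\sigma\|^d\ge\det\Phi_\sigma$, Liouville's formula yields
$$
R^*\le\frac{\max_i|\operatorname{tr}A_i|}{n-1}. \tag{3}
$$
For $n=2$ this is an equality, which is the solution found in [1]. For $n>2$ it can be strict even when $r=1$. $\square$

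## III. Main results

### A. An exact certificate for the best rate

**Theorem 1.** *For any consensus matrices $A_1,\dots,A_r$ there exist a basis of $\mathcal X$, pairwise disjoint nonempty sets $I_1,\dots,I_s\subseteq\{1,\dots,d\}$, positive weights $p_1,\dots,p_s$ with sum one, and $c>0$ with the following property. For every switching law $\sigma$, the minors $\det\Phi_\sigma[I_j]$ in this basis are positive, and*
$$
\prod_{j=1}^s\big(\det\Phi_\sigma[I_j]\big)^{p_j/|I_j|}\ \ge\ c\,e^{-R^*|\sigma|}. \tag{4}
$$
*If the $\bar A_i$ have no nontrivial common invariant subspace, one may take $s=1$.*

The left side of (4) is at most a constant times $\|\Phi_\sigma\|$. Hence an inequality of this form with a number $R$ in the exponent proves that $R^*\le R$, and the theorem says that this method of proof loses nothing.

**Remark 1.** The proof uses no property of the $\bar A_i$. Thm. 1 and Corollary 1 below therefore hold for every continuous-time linear switched system with finitely many subsystems. $\square$

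Inequality (4) can be replaced by a condition on each protocol separately. Given orders $k_1,\dots,k_s$, let a matrix $\Phi$ act on tuples $\xi=(\xi_1,\dots,\xi_s)$, with $\xi_j\in\wedge^{k_j}\mathcal X$, by $(\Phi\xi)_j:=\Phi^{(k_j)}\xi_j$.

**Corollary 1.** *$R^*\le R$ if and only if there exist orders $k_j\ge1$, exponents $\theta_j>0$ with $\sum_j\theta_jk_j=1$, a closed convex cone $\mathcal C$ of tuples that is invariant under every $e^{t\bar A_i}$, $t\ge0$, and a concave function $f\not\equiv0$ on $\mathcal C$, such that*
$$
0\le f(\xi)\le\prod_j|\xi_j|^{\theta_j},\qquad f(e^{t\bar A_i}\xi)\ge e^{-Rt}f(\xi)
$$
*for all $\xi\in\mathcal C$, all $t\geq 0$ and all $i$.*

*Proof.* Given $f$, pick $\xi$ with $f(\xi)>0$. Then
$$
e^{-R|\sigma|}f(\xi)\le f(\Phi_\sigma\xi)\le\|\Phi_\sigma\|\prod_j|\xi_j|^{\theta_j},
$$
so $R^*\le R$.

Conversely, apply Thm. 1 and put $k_j:=|I_j|$ and $\theta_j:=p_j/k_j$. Let $\omega_j$ be the wedge product of the basis vectors indexed by $I_j$, and let $\phi_j$ be the corresponding coordinate functional. Let $\mathcal C$ consist of the tuples with $\phi_j(\Phi_\sigma^{(k_j)}\xi_j)\ge0$ for all $\sigma$ and $j$. This is a closed convex invariant cone. Define
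$$
f(\xi):=\inf_\sigma\ e^{R^*|\sigma|}\prod_j\phi_j\big(\Phi_\sigma^{(k_j)}\xi_j\big)^{\theta_j}.
$$
Since $\sum_j\theta_j\le1$, this is an infimum of concave functions. By (4), $f(\omega_1,\dots,\omega_s)\ge c$. Concatenation of laws gives $f(e^{t\bar A_i}\xi)\ge e^{-R^*t}f(\xi)$. The law of duration zero gives the upper bound on $f$, after rescaling. $\blacksquare$

The next result shows how far the solution for $n=2$ extends.

**Corollary 2.** *Suppose that the $\bar A_i$ have no nontrivial common invariant subspace. Then there is a $k\in\{1,\dots,d\}$ such that the compounds $\Phi_\sigma^{(k)}$ preserve a closed convex cone that is not a subspace, and*
$$
R^*=\frac1k\lim_{T\to\infty}\frac{-1}{T}\log\inf_{|\sigma|=T}\|\Phi_\sigma^{(k)}\|.
$$
*In particular, if no compound of order $1\le k<d$ preserves such a cone, then (3) is an equality.*

*Proof.* Take $s=1$ and $k:=|I_1|$. The cone $\mathcal C$ above contains $\omega_1$ but not $-\omega_1$. For some constant $C$,
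$$
c^ke^{-kR^*|\sigma|}\le\det\Phi_\sigma[I_1]\le C\|\Phi_\sigma^{(k)}\|\le C\|\Phi_\sigma\|^k,
$$
which gives the formula. For $k=d$ the compound is the determinant. $\blacksquare$

### B. Proof of Theorem 1

The idea is to run a given law several times and to insert maneuvers of bounded duration that permute its slowest directions. The norm of the resulting law is then governed by a minor of the original one. Exchanging directions is also the mechanism in [6], where it requires perturbing the matrices. In continuous time it can be done exactly.

#### 1) Reduction to irreducible blocks

Put the $\bar A_i$ in a common block triangular form whose diagonal blocks act irreducibly on spaces $E_1,\dots,E_s$. Let $\Phi^j_\sigma$ be the $j$th diagonal block of $\Phi_\sigma$.

**Lemma 1.** *There are $p_j\ge0$ with sum one such that $\sum_jp_j\log\|\Phi^j_\sigma\|\ge-R^*|\sigma|$ for all $\sigma$.*

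*Proof.* Let $\mathcal K$ be the closure of the set of all $v\in\mathbb R^s$ for which some law of positive duration satisfies $\log\|\Phi_\sigma^j\|\le v_j|\sigma|$ for every $j$. Concatenating repetitions of two laws shows that $\mathcal K$ is convex. By (2), it does not meet the open convex set $\{v: v_j<-R^*\text{ for all }j\}$. A separating functional is bounded above on the latter set, so its coefficients are nonnegative. Normalizing them gives the $p_j$. $\blacksquare$

**Proposition 1.** *There are splittings $E_j=E_j^+\oplus E_j^-$ with $k_j:=\dim E_j^+\ge1$, an integer $L\ge1$ and a constant $C$ such that the following hold for every law $\sigma$.*

1. *The determinant $\Delta_j(\sigma)$ of the $E_j^+$ diagonal block of $\Phi_\sigma^j$ is positive for all $j$.*
2. *There is a law $\hat\sigma$ with $L|\sigma|\le|\hat\sigma|\le L|\sigma|+C$ and $\|\Phi^j_{\hat\sigma}\|\le C\,\Delta_j(\sigma)^{L/k_j}$ for all $j$.*

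Thm. 1 follows from these two statements. In a basis adapted to the triangular form and to the splittings, the $\Delta_j(\sigma)$ are principal minors of $\Phi_\sigma$ with disjoint index sets. Applying Lemma 1 to $\hat\sigma$ and dividing by $L$ gives (4). Indices with $p_j=0$ are discarded.

#### 2) Lie-theoretic preliminaries

Let $\mathfrak g$ be the Lie algebra generated by the block diagonal parts of the $\bar A_i$. It acts completely reducibly, so $\mathfrak g=\mathfrak s\oplus\mathfrak z$ with $\mathfrak s$ semisimple and $\mathfrak z$ central [13, Ch. III]. Let $G$ be the connected matrix group with Lie algebra $\mathfrak s$. Splitting each generator into its two components gives
$$
\operatorname{diag}(\Phi^1_\sigma,\dots,\Phi^s_\sigma)=g_\sigma z_\sigma,\qquad g_\sigma\in G,\quad z_\sigma\in\exp\mathfrak z.
$$
Both factors are multiplicative under concatenation. By Schur's lemma, the unital algebra generated by $\mathfrak z$ on $E_j$ is $\mathbb R$ or $\mathbb C$. Thus $z_\sigma$ acts on $E_j$ as a real or complex scalar, whose modulus we denote by $\zeta_j(\sigma)$.

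Define
$$
S_T:=\{g_\sigma:|\sigma|\le T\},\qquad S:=\bigcup_TS_T,\qquad S^\circ:=\bigcup_T\operatorname{int}S_T .
$$
The $\mathfrak s$-components of the generators generate $\mathfrak s$, so $S^\circ\neq\emptyset$ by Krener's accessibility theorem [14]. The set $S^\circ$ is open in $G$, and $SS^\circ S\subseteq S^\circ$. Every compact subset of $S^\circ$ is realized by laws of bounded duration.

We use the standard structure theory of $G$ [15, Chs. VI, VII], with the following notation.

- $G=\mathsf{KAN}$ is an Iwasawa decomposition, with $\mathsf K$ compact and $\mathsf A=\exp\mathfrak a$.
- $\mathsf N^-$ is the unipotent group opposite to $\mathsf N$, and $\mathsf M$ is the centralizer of $\mathfrak a$ in $\mathsf K$.
- $\mathfrak a^+$ is the closed positive chamber, $\mathfrak s_\beta$ is the space of the restricted root $\beta$, and $s_\beta$ is its reflection.
- $\mathsf W$ is the Weyl group. For $w\in\mathsf W$, $[w]$ is the coset of $\mathsf{MA}$ that represents $w$.

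We need four facts.

**(F1)** $G=\mathsf K\exp(\mathfrak a^+)\mathsf K=\mathsf{KAN}=\mathsf N^-\mathsf{AK}$.

**(F2)** $G$ is the union of the Bruhat cells $\mathsf N^-[w]\mathsf N$. The cell $\Omega:=\mathsf N^-(\mathsf{MA})\mathsf N$ is open and dense, and the three factors of a point of $\Omega$ depend continuously on it.

**(F3)** If $\beta$ is a simple root and $0\ne X\in\mathfrak s_{-\beta}$, then $\exp X\in\exp(\mathfrak s_\beta)[s_\beta]\exp(\mathfrak s_\beta)$. This is the identity
$$
\begin{bmatrix}1&0\\t&1\end{bmatrix}=\begin{bmatrix}1&1/t\\0&1\end{bmatrix}\begin{bmatrix}0&-1/t\\t&0\end{bmatrix}\begin{bmatrix}1&1/t\\0&1\end{bmatrix}
$$
in the image of $SL(2,\mathbb R)$ associated with $X$.

**(F4)** Every nonempty open subsemigroup of $G$ contains a conjugate of some $me^\mu$, with $m\in\mathsf M$ and $\mu$ in the interior of $\mathfrak a^+$. This holds more generally for Zariski dense subsemigroups [16, Ch. 6].

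If $G$ is compact or trivial, then $\mathfrak a=0$ and $\mathsf M=G$, and the argument below still applies.

After conjugating the decomposition, (F4) gives $me^\mu\in S^\circ$. As $\mathsf M$ is compact, $m^{-l}$ is arbitrarily close to the identity for suitable $l\ge1$. For such an $l$,
$$
h:=e^{l\mu}=(me^\mu)^{l-1}(me^\mu m^{-l})\in S^\circ .
$$

#### 3) Proof of Proposition 1

Below, *bounded* means contained in a compact set that does not depend on $\sigma$, and $C$ denotes constants that do not depend on $\sigma$.

*Step 1: unipotent factors can be absorbed.* For compact sets $Q^-\subset\mathsf N^-$ and $Q\subset\mathsf N$, and all large $l$,
$$
h^lQ^-\subset S^\circ,\qquad Qh^l\subset S^\circ. \tag{5}
$$
Indeed, $h^lu=h\,(h^{l-1}uh^{1-l})\,h^{l-1}$, and the middle factor tends to the identity uniformly for $u\in Q^-$. The second inclusion is symmetric.

*Step 2: the attainable permutations.* The conclusion of this step is due to San Martin and Tonelli [7]; we include a proof. Let
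$$
\mathsf W_0:=\{w\in\mathsf W:[w]\cap S^\circ\ne\emptyset\}.
$$
This set contains the identity and is closed under products, so it is a subgroup of the finite group $\mathsf W$. Suppose that $u^-xu\in S$, with $u^-\in\mathsf N^-$, $x\in[w]$ and $u\in\mathsf N$. Then (5) gives $h^lxh^l\in S^\circ\cap[w]$ for large $l$. Hence
$$
\mathsf N^-[w]\mathsf N\text{ meets }S\text{ only if }w\in\mathsf W_0. \tag{6}
$$

Let $w\in\mathsf W_0$ be nontrivial, and choose a simple root $\beta$ with $w\beta<0$. Take $x\in[w]\cap S^\circ$ and a small nonzero $X\in\mathfrak s_{-\beta}$, so that $x\exp X\in S$. Conjugation by $x$ sends $\exp\mathfrak s_\beta$ into $\mathsf N^-$. By (F3), $x\exp X\in\mathsf N^-[ws_\beta]\mathsf N$. Thus $ws_\beta\in\mathsf W_0$ by (6), and so $s_\beta\in\mathsf W_0$. Since $ws_\beta$ is shorter than $w$, induction shows that $\mathsf W_0$ is generated by the reflections in a set $\Theta$ of simple roots.

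*Step 3: the minors.* Among the weights of $\mathfrak a$ on $E_j$, let $\chi_j$ be one that is largest at $\log h$. Its weight space is annihilated by the positive root spaces and preserved by $\mathsf{MA}$ and $\mathfrak z$. By irreducibility and the Poincaré–Birkhoff–Witt theorem, it generates $E_j$ under the negative root spaces. So every weight on $E_j$ is $\chi_j$ minus a nonnegative combination of simple roots.

Let $E_j^+$ be the sum of the weight spaces for which this combination involves only roots in $\Theta$. Let $E_j^-$ be the sum of the others. Then $\mathsf N$ preserves $E_j^+$, and $\mathsf N^-$ preserves $E_j^-$. Both spaces are preserved by $\mathfrak z$ and by $[w]$ for $w\in\mathsf W_0$.

For $g\in G$, let $m_j(g)$ be the determinant of its $E_j^+$ diagonal block. Unipotent maps have determinant one, so for $x\in[w]$ with $w\in\mathsf W_0$,
$$
m_j(u^-xu)=\det(x|_{E_j^+})\ne0. \tag{7}
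$$
By (F2) and (6), $m_j$ does not vanish on $S$. Shrinking all durations to zero joins each point of $S$ to the identity within $S$, so $m_j>0$ on $S$. Since
$$
\Delta_j(\sigma)=m_j(g_\sigma)\,\zeta_j(\sigma)^{k_j}, \tag{8}
$$
the first assertion of the proposition follows.

*Step 4: a uniform estimate.* Write $m_j(g)=\phi(g\omega)$, where $G$ acts on $\wedge^{k_j}E_j$, the vector $\omega$ represents $E_j^+$, and $\phi$ is the corresponding coordinate functional. We claim that
$$
|g\omega|\le Cm_j(g),\qquad|\phi\circ g|\le Cm_j(g)\qquad\text{for all }g\in S. \tag{9}
$$

Suppose that $m_j(g_l)/|g_l\omega|\to0$ with $g_l\in S$. The group $\mathsf{AN}$ preserves the line of $\omega$. By (F1), $g_l\omega$ is therefore a multiple of $\kappa_l\omega$ for some $\kappa_l\in\mathsf K$. Along a subsequence $\kappa_l\to\kappa$, and $\phi(\kappa\omega)=0$. For large $l$ we have $h\kappa\kappa_l^{-1}\in S^\circ$, so $h\kappa\kappa_l^{-1}g_l\in S$. But $\phi\circ h$ is a multiple of $\phi$, so $m_j$ vanishes at this point of $S$, contradicting Step 3. The second inequality follows in the same way from $G=\mathsf N^-\mathsf{AK}$, using the point $g_l\kappa_l^{-1}\kappa h$.

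Fix a compact neighborhood $B\subset S^\circ$ of $h$. For $b_1,b_2\in B$ and $g\in S$, (9) gives
$$
m_j(b_1gb_2)\le C|gb_2\omega|\le Cm_j(gb_2)\le C|\phi\circ g|\le Cm_j(g). \tag{10}
$$

*Step 5: diagonalizing a law.* Since $\Omega$ is open and dense, for every compact $Q\subset G$ there is a compact subset of $\Omega$ that meets both $Bq$ and $qB$ for all $q\in Q$. We use this twice.

Write $g:=g_\sigma=\kappa_1e^\mu\kappa_2$, with $\kappa_1,\kappa_2\in\mathsf K$ and $\mu\in\mathfrak a^+$. Choose $b_1\in B$ such that $b_1\kappa_1=u_1^-x_1u_1\in\Omega$ has bounded factors. The element $q:=(e^{-\mu}u_1e^\mu)\kappa_2$ is bounded because $\mu\in\mathfrak a^+$. Choose $b_2\in B$ such that $qb_2=u_2^-x_2u_2\in\Omega$ has bounded factors. Then
$$
b_1gb_2=u_1^-x_1e^\mu u_2^-x_2u_2=u^-\,x_1x_2e^\mu\,u_2,
$$
where $u^-:=u_1^-x_1(e^\mu u_2^-e^{-\mu})x_1^{-1}\in\mathsf N^-$ is also bounded. By (7) and (10),
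$$
\det(e^\mu|_{E_j^+})\le Cm_j(g). \tag{11}
$$

Now use (5), with $l$ independent of $\sigma$, to cancel $u^-$ and $u_2$. This shows that
$$
y:=h^{2l}x_1x_2e^\mu
$$
is realized by $\sigma$, preceded and followed by laws of bounded duration.

*Step 6: averaging.* Fix $x_w\in[w]\cap S$ for each $w\in\mathsf W_0$. Put $L:=|\mathsf W_0|$ and $\bar\mu:=\frac1L\sum_{w\in\mathsf W_0}w\mu$. Each $x_wyx_{w^{-1}}$ equals $e^{w\mu}$ times a bounded element of $\mathsf{MA}$. Hence
$$
\prod_{w\in\mathsf W_0}x_wyx_{w^{-1}}=x\,e^{L\bar\mu}
$$
with $x$ bounded. This product is realized by a law $\hat\sigma$ made of $L$ copies of $\sigma$ and pieces of bounded total duration.

We have $\beta(\bar\mu)=0$ for $\beta\in\Theta$. For a simple root $\beta\notin\Theta$, all the roots $w^{-1}\beta$ with $w\in\mathsf W_0$ are positive, so $\beta(\bar\mu)\ge0$. Therefore $e^{\bar\mu}$ acts on $E_j^+$ as the scalar $e^{\chi_j(\bar\mu)}$, and this is its largest eigenvalue on $E_j$. Also, $\det(e^{w\mu}|_{E_j^+})$ is the same for all $w\in\mathsf W_0$. By (11),
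$$
e^{k_j\chi_j(\bar\mu)}=\det(e^\mu|_{E_j^+})\le Cm_j(g).
$$
Together with (8), this gives
$$
\|\Phi^j_{\hat\sigma}\|\le C\zeta_j(\sigma)^Le^{L\chi_j(\bar\mu)}\le C\Delta_j(\sigma)^{L/k_j}.
$$
This proves Prop. 1 and Thm. 1. $\blacksquare$

### C. The best rate cannot be approximated

**Theorem 2.** *There is an integer $n_0$ such that, for every integer $K\ge2$, the following problem is undecidable. The input is a pair of symmetric rational $n_0\times n_0$ consensus matrices $A_1,A_2$ with positive off-diagonal entries, promised to satisfy one of two alternatives:*

- *(a) $R^*=1$, and this rate is attained by using $A_1$ at all times;*
- *(b) $R^*>K$.*

*The task is to determine which alternative holds.*

Thus no algorithm approximates $R^*$ within any constant factor, however long it is allowed to run. The number of protocols is minimal, since for $r=1$ the rate is given by an eigenvalue. If the number of agents may grow, the weights can be removed.

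**Theorem 3.** *Fix $\delta\in(0,1)$. There is no algorithm that, given two connected simple undirected graphs on the same $n$ vertices, returns a rational number $\hat R$ with $R^*\le\hat R\le n^{1-\delta}R^*$. Here $-A_1$ and $-A_2$ are the unweighted Laplacians of the graphs.*

We reduce from the following *zero problem*. An instance consists of five invertible matrices $X_1,\dots,X_5\in\mathbb Z^{3\times3}$ and vectors $a,b\in\mathbb Z^3$ with $b'a\ne0$. It is *solvable* if $b'X_{l_t}\cdots X_{l_1}a=0$ for some sequence of indices.

This problem is undecidable, by Paterson's encoding [17] of the Post correspondence problem, which is undecidable for five pairs of words [18]. To recall the encoding, read words over $\{1,2\}$ as numbers in base $3$. Appending the $l$th pair to two words with values $\alpha,\beta$ acts on $(1,\alpha,\beta)'$ by an invertible triangular integer matrix $X_l$. The vector $b=(0,1,-1)'$ tests equality of the two words. We may assume that the two words in each pair differ. The five choices $a=X_l(1,0,0)'$ for the first pair then give five instances, and a correspondence exists if and only if one of them is solvable.

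Two obstacles must be overcome. An undirected protocol produces only positive-definite transition matrices, and the switching law chooses arbitrary real durations in place of letters. We treat them in turn.

#### 1) Words in positive-definite matrices

For a word $w=e_1\cdots e_t$ and matrices $Y_e$ indexed by letters, write $Y_w:=Y_{e_t}\cdots Y_{e_1}$.

**Lemma 2.** *There are fixed integers $m,q$ and an algorithm that turns an instance of the zero problem into positive-definite matrices $Y_1,\dots,Y_m\in\mathbb Z^{q\times q}$, with $Y_m=I$, and a vector $v\in\mathbb Z^q$, such that the instance is solvable if and only if $v'Y_wv<0$ for some word $w$.*

*Proof.* Consider the directed graph with nodes $\mathrm{in}$, $\mathrm{hub}$ and $\mathrm{out}$, an *entry* edge $\mathrm{in}\to\mathrm{hub}$, an *exit* edge $\mathrm{hub}\to\mathrm{out}$, and five directed triangles that share only the hub. Its 17 edges are the letters. A word is *legal* if it is a walk from $\mathrm{in}$ to $\mathrm{out}$.

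We construct three families of positive-definite integer matrices $Z^i_e$, with integer vectors $v_i$, and put $\psi_i(w):=v_i'Z^i_wv_i$. By symmetry, $\psi_i$ is unchanged when $w$ is reversed.

*The first family simulates the instance.* If rational matrices $U,\tilde U$ of the same size satisfy $U'\tilde U=I$, then
$$
Z:=\tilde U\tilde U'+I-U(U'U)^{-1}U' \tag{12}
$$
satisfies $ZU=\tilde U$. It is positive-definite, since a null vector must lie in the range of $U$ and in the kernel of $\tilde U'$.

Let $T_l:=(X_l')^{-1}$, and consider the $6\times3$ matrices
$$
U_0:=\begin{bmatrix}I\\0\end{bmatrix},\qquad\begin{bmatrix}I\\I\end{bmatrix},\qquad\begin{bmatrix}T_l\\I-T_l\end{bmatrix},\qquad U_0X_l.
$$
Each consecutive pair satisfies $U'\tilde U=I$. Assign the three resulting matrices (12) to the edges of the $l$th triangle. Assign $I$ to the entry edge. To the exit edge assign (12) with $U=U_0a$ and $\tilde U=U_0b/(b'a)$. Clear denominators in all these matrices, and let $v_1:=U_0a$.

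If a legal word $w$ traverses the triangles $l_1,\dots,l_t$, then $\psi_1(w)$ is a nonzero multiple of $b'X_{l_t}\cdots X_{l_1}a$.

*The second family detects illegal words by parity.* Use one coordinate with unit vector $\iota$, and three further coordinates for each node. In the coordinates of node $\alpha$, let $f_\alpha:=(1,1,0)'$ and $g_\alpha:=(0,1,1)'$, except that $f_{\rm out}:=-(1,1,0)'$. Put
$$
u_{\rm in}:=\iota+f_{\rm in}+g_{\rm out},\qquad u_\alpha:=\iota+f_\alpha\quad(\alpha\ne{\rm in}),\qquad v_2:=u_{\rm in}.
$$
For an edge $e$ from $\alpha$ to $\beta$, define
$$
Z^2_e:=\iota\iota'+f_\beta g_\alpha'+g_\alpha f_\beta'+2\lambda\,(|u_\alpha|^2I-u_\alpha u_\alpha').
$$
Then $Z_e^2u_\alpha=u_\beta$ and $u_\alpha'Z_e^2u_\alpha=1$. The matrix multiplying $2\lambda$ is positive-semidefinite with kernel $\mathbb Ru_\alpha$. Hence $Z_e^2>0$ for a large integer $\lambda$, which can be found by search. For a legal word, $\psi_2(w)=u_{\rm in}'u_{\rm out}=0$.

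Modulo $2$, the matrix $Z^2_e$ fixes $\iota$, sends $f_\alpha$ to $f_\beta$, sends $g_\beta$ to $g_\alpha$, and annihilates all the other vectors $f$ and $g$. The only odd inner products among the vectors $f$ and $g$ are those of an $f$ and a $g$ at the same node. Therefore
$$
\psi_2(w)\equiv1+[w\text{ is legal}]+[\text{the reverse of }w\text{ is legal}]\pmod2,
$$
where the brackets are indicators. So $\psi_2(w)=0$ if and only if $w$ or its reverse is legal.

*The third family supplies a sign.* Let $v_3:=(1,0)'$. Assign $\left[\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right]$ to the entry edge, $\left[\begin{smallmatrix}1&-2\\-2&5\end{smallmatrix}\right]$ to the exit edge, and $I$ to the other edges. Then $\psi_3(w)=-3$ for legal words, and $|\psi_3(w)|\le6^t$ for every word of length $t$.

We combine the families by the usual device of squaring with Kronecker products:
$$
Y_e:=6(Z^1_e\otimes Z^1_e)\oplus6(Z^2_e\otimes Z^2_e)\oplus Z^3_e,\qquad v:=(v_1\otimes v_1)\oplus(v_2\otimes v_2)\oplus v_3.
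$$
For a word of length $t$,
$$
v'Y_wv=6^t\big(\psi_1(w)^2+\psi_2(w)^2\big)+\psi_3(w).
$$
A solution of the instance gives the value $-3$. If there is no solution, the integers $\psi_1(w)$ and $\psi_2(w)$ never vanish together, so every value is nonnegative. Adding $I$ as a last letter does not change the set of values. $\blacksquare$

#### 2) Selecting a letter by a duration

The next lemma places all the letters on one polynomial curve. Its coefficients must be positive-semidefinite if a symmetric flow is to produce it.

**Lemma 3.** *From the data of Lemma 2 one can compute rational numbers $0<y_1<\dots<y_m$ and a rational matrix polynomial $F(y)=\sum_{j=0}^{3m}H_jy^j$ such that:*

1. *for $y\ge0$, $F(y)$ is a nonnegative combination of $vv',Y_1,\dots,Y_m$;*
2. *$F(y_l)$ is a positive multiple of $Y_l$ for $l=1,\dots,m$;*
3. *$H_0=vv'$, and $H_j>0$ for $j\ge1$.*

*Proof.* Put $Y_0:=vv'$. For rational $\eta\in(0,1)$, let $y_l:=\eta^{-2l}$ and $F:=\sum_{l=0}^m\pi_lY_l$, where
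$$
\pi_l(y):=\prod_{i=1}^l(\eta^{2i-1}y)\ \prod_{i=1}^m(1+\epsilon_{li}\,\eta^{2i}y)^2 .
$$
Here $\epsilon_{li}=1$ if $i=l$, and $\epsilon_{li}=-1$ otherwise. The first two properties, and $H_0=vv'$, are immediate.

Expand the products. Each term is a constant times $\eta^{\sum_i i\nu_i}\,y^{\sum_i\nu_i}$, for an integer vector $\nu$ of length $2m$ with
$$
0\le\nu\le(1,2,1,2,\dots,1,2).
$$
In the terms of $\pi_l$, the first $l$ odd-indexed entries of $\nu$ equal one and the other odd-indexed entries vanish.

Fix a degree $j\in\{3l-2,3l-1,3l\}$, with $l\ge1$. Subject to $\sum_i\nu_i=j$, the sum $\sum_ii\nu_i$ has a unique minimizer, obtained by filling the entries from the left. This vector occurs only in $\pi_l$. Its coefficient there is $1$ or $2$, because it takes the constant or the quadratic term from each factor with $\epsilon_{li}=-1$.

Thus $H_j$ is a positive multiple of $Y_l+O(\eta)$. So all the $H_j$ with $j\ge1$ are positive-definite for small $\eta$, and such an $\eta$ can be found by search. $\blacksquare$

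#### 3) Proof of Theorem 2

*Two symmetric flows.* Write $y_m^jH_j=B_j'B_j$, where $B_0:=v'$ and $B_j$ is a rational $4q\times q$ matrix for $j\ge1$. This is possible by rational $LDL'$ factorization and Lagrange's four-square theorem. Stack the $B_j$ into a matrix $B$ with $D:=1+12mq$ rows.

Let $\Lambda$ be the $D\times D$ diagonal matrix whose entry is $j$ on the rows of $B_j$. Its kernel is spanned by the first unit vector $e^1$, and
$$
B'e^1=v,\qquad B'e^{-t\Lambda}B=F(y_me^{-t}).
$$
In particular, $B'B=F(y_m)=\tau I$ for a rational $\tau>0$. Hence $\Pi:=BB'/\tau$ is a rational orthogonal projection.

Let $\Psi$ be any product of factors $e^{-t\Lambda}$ and $I+s\Pi$, with nonnegative parameters $t$ and $s$. Expand the factors of the second kind in $(e^1)'\Psi e^1$. The term with no $\Pi$ equals $1$. Every other term is a nonnegative multiple of an expression $v'F(\cdot)\cdots F(\cdot)v$. By Lemma 3, such an expression is a nonnegative combination of products of numbers $v'Y_wv$. Therefore
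$$
\text{if the instance is unsolvable, then }(e^1)'\Psi e^1\ge1\text{ for every }\Psi. \tag{13}
$$

If the instance is solvable, take $w=l_1\cdots l_k$ with $v'Y_wv<0$. Put $t_i:=\log(y_m/y_{l_i})\ge0$ and
$$
\Psi(s):=(I+s\Pi)e^{-t_k\Lambda}(I+s\Pi)\cdots e^{-t_1\Lambda}(I+s\Pi).
$$
The polynomial $(e^1)'\Psi(s)e^1$ has constant term $1$, and its leading coefficient is a positive multiple of $v'Y_wv$. It has a positive root. Therefore
$$
\text{if the instance is solvable, then }(e^1)'\Psi e^1=0\text{ for some }\Psi. \tag{14}
$$

*The protocols.* The agents are the $n_0:=2^D$ vertices of the cube $\{-1,1\}^D$. Give the edges in direction $i$ the weight $\Lambda_{ii}/2$, and let $\mathcal L$ be the Laplacian of this weighted cube. Its eigenvectors are the products of coordinates over subsets $J\subseteq\{1,\dots,D\}$, with eigenvalues $\sum_{i\in J}\Lambda_{ii}$.

Let $Q$ be the $n_0\times D$ matrix whose rows are the vertices divided by $\sqrt{n_0}$, and let $\omega:=Qe^1$. Then
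$$
Q'Q=I,\qquad Q'1_{n_0}=0,\qquad\mathcal LQ=Q\Lambda.
$$
On $\mathcal X$, the kernel of $\mathcal L$ is spanned by $\omega$, and all its other eigenvalues are at least $1$. Define
$$
A_1:=-P-2K\mathcal L,\qquad A_2:=-P+\frac1{2n_0}Q\Pi Q'. \tag{15}
$$
These matrices are rational and symmetric, with zero row sums. Their off-diagonal entries are positive, because those of $-P$ equal $1/n_0$ and the entries of the projection $Q\Pi Q'$ lie in $[-1,1]$. Moreover,
$$
e^{t\bar A_1}Q=e^{-t}Qe^{-2Kt\Lambda},\qquad e^{t\bar A_2}Q=e^{-t}Q\big(I+(e^{t/(2n_0)}-1)\Pi\big).
$$
Thus $\omega'\Phi_\sigma\omega=e^{-|\sigma|}(e^1)'\Psi e^1$, and $\Psi$ ranges over all the products considered above as $\sigma$ ranges over all laws.

*The two alternatives.* If the instance is unsolvable, then (13) gives $\|\Phi_\sigma\|\ge e^{-|\sigma|}$ for every law. Using $A_1$ alone gives equality. This is alternative (a).

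If the instance is solvable, then (14) gives a law $\sigma_0$ with $\omega'\Phi_{\sigma_0}\omega=0$. Since $e^{t\bar A_1}=e^{-t}\omega\omega'+O(e^{-(2K+1)t})$,
$$
\|e^{t\bar A_1}\Phi_{\sigma_0}e^{t\bar A_1}\|=O(e^{-(2K+2)t}).
$$
This law has duration $2t+|\sigma_0|$. Letting $t\to\infty$ yields $R^*\ge K+1$, which is alternative (b). (A long run of $A_1$ plays the role of the rank-one matrix in mortality reductions [17].)

The construction is effective, and $n_0$ depends neither on the instance nor on $K$. Distinguishing (a) from (b) would therefore decide the zero problem. $\blacksquare$

**Remark 2.** The optimal control problem in [1] minimizes $V(x(T))$ for a given initial state. Knowing this state does not remove the difficulty. Take $x_0:=\sqrt{n_0}\,\omega$, so that half of the agents start at $1$ and half at $-1$. For an unsolvable instance, (13) shows that using $A_1$ alone is optimal for every $T$, with $V(x(T))=n_0e^{-2T}$. For a solvable instance, $\sigma_0$ followed by $A_1$ gives $V(x(T))=O(e^{-2(2K+1)T})$. $\square$

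#### 4) Proof of Theorem 3

Start from (15). Let $c_0$ be a common denominator of the entries of $P$, $\mathcal L$ and $A_2$. The off-diagonal entries of $c_0A_1$ and $c_0A_2$ are positive integers. They are at most $N:=c_1K$, for a computable integer $c_1\ge c_0$. Neither $c_0$ nor $c_1$ depends on $K$.

Replace each agent by a clique of $N$ vertices. In graph $i$, join the cliques of agents $\alpha$ and $\beta$ by a regular bipartite graph of degree $c_0(A_i)_{\alpha\beta}$, for example a circulant one. Both graphs are simple and connected, and have $n=n_0c_1K$ vertices.

On the vectors that are constant on each clique, the negative Laplacian of graph $i$ acts as $c_0A_i$. The orthogonal complement of this subspace is also invariant. There both Laplacians are at least $NI$, because of the cliques. Hence the best rate for the two graphs is $c_0$ if the instance is unsolvable, and at least $c_0K$ if it is solvable.

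Choose $K\ge2$ so large that $K>(n_0c_1K)^{1-\delta}$. An estimate $\hat R$ as in the theorem would then satisfy $\hat R<c_0K$ exactly when the instance is unsolvable. $\blacksquare$

## IV. Discussion

For two agents, the best switching rate is determined by the traces of the protocols [1]. Thm. 1 gives the form that this fact takes for any number of agents, with the determinant replaced by a product of principal minors. The theorem asserts that this certificate exists. It does not construct the certificate or an optimal law.

Thm. 2 shows that some limitation of this kind is unavoidable. Alternative (b) can always be confirmed by enumerating periodic laws with rational durations. Consequently, no sound and mechanically checkable class of certificates can establish even the weak bound $R^*\le K$ for all pairs satisfying (a). Numerical optimal control can provide the benchmark proposed in [1] over a given horizon, but no algorithm can turn this into a guaranteed approximation of the best long-run rate for all pairs of protocols.

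The pairs (15) also show how much switching can gain. Every constant mixture of the two protocols has rate at most $1$, since $\omega'\bar A_i\omega\ge-1$. For a solvable instance, a periodic law is more than $K$ times faster. This contrasts with the slowdown reported for temporal networks in [19].

Two questions remain open. Our $n_0$ is enormous, and we do not know the smallest number of agents for which approximation is impossible. Our hard instances also rely on exact algebraic relations, so the proof does not decide whether some algorithm approximates $R^*$ for generic pairs of protocols.
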